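# Finding a Local Minimum of a Quartic Polynomial in Fourteen Bounded Integer Variables Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Derivative-free methods for mixed-integer problems look for points that no unit change of an integer variable can improve. We ask whether such a point can be computed efficiently when the objective is a polynomial, the degree and the number of variables are fixed, and the only constraints are bounds. Coefficients and bounds are written in binary. We prove that the problem is PLS-complete for quartics in 14 integer variables, and for quintics in 9. For quartics in 10 integer and 4 continuous variables, computing the integer part of a stationary point is PLS-hard. Degree four is the exact threshold, unless all of PLS is solvable in polynomial time: bound-constrained integer problems of degree at most three can be solved in polynomial time in every fixed dimension. With two integer variables, a local minimum can be found in polynomial time for every fixed degree.

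**Keywords** Mixed integer nonlinear programming · Local search · PLS-completeness · Fixed dimension

**Mathematics Subject Classification** 90C11 · 90C60 · 68Q17

## 1 Introduction

Design problems in engineering often have few integer variables, each of which can take many values. Since global optimality is usually out of reach, derivative-free methods for these problems aim at local conditions. Pattern search methods for mixed variables are studied in [2]. Liuzzi, Lucidi and Rinaldi [1] define stationary and extended stationary points, and prove that two linesearch methods converge to them. Larger sets of discrete directions are used in [3]. All these notions include the condition that no unit change of an integer variable improves the objective. The analysis in [1] gives no bound on the work needed to meet it.

When the number of variables grows, this condition is known to be hard. Finding a locally maximal cut is complete for the class PLS of polynomial local search problems [4, 5], even in graphs of maximum degree five [6]. In two dimensions, PLS-hardness is known for stationary points of objectives that encode arbitrary circuits [7]. Neither result covers an explicit objective of low degree in few variables.

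In that setting there are several positive results. In fixed dimension, integer linear programming is polynomial [8], and maximizing a nonnegative polynomial over the integer points of a polytope admits a fully polynomial approximation scheme [9]. Cubics can be minimized exactly in the plane [10]. Global minimization of quartics in the plane is NP-hard [9, 11], but this does not imply local hardness: local minima of the same quartics are easy to find (Proposition 4.1).

In this paper, we show that fixing the dimension does not make local optimization tractable. Finding a local minimum of a quartic over the integer points of a box in $\mathbb R^{14}$ is PLS-complete. Such a quartic is determined on the box by at most $\binom{18}{4}=3060$ of its values. Thus the difficulty remains even for a model-based method that has learned the objective exactly. We know of no earlier PLS-hardness result in which both the degree and the number of variables are bounded. We also show that degree three is tractable on boxes of any fixed dimension.

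The hardness proof borrows three devices. Bits are stored in the roots of a quadratic congruence, as in Manders and Adleman [11]. A table is stored by means of Gödel's $\beta$-function. Two copies of the state take turns, as in the reductions of [5, 12]. The new points are an encoding in which a step of local search costs three integer divisions, and a quartic that performs this step without creating spurious local minima.

For the cubic case we combine a subdivision of the box, symmetric displacements and a sign test on the curvature. We recall that Ari and Hildebrand used this combination for quadratic objectives, but we could not check that source. We therefore give a full proof and claim no priority for the method.

Section 2 fixes the notation. Section 3 proves the hardness result, and Section 4 treats the polynomial cases. Section 5 contains conclusions and open questions.

## 2 Definitions and Notations

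We consider the problem

$$\min f(x),\qquad l\le x\le u,\qquad x_i\in\mathbb Z,\ \ i\in I_z, \tag{1}$$

where $f$ is a polynomial of degree at most $d$ in $n$ variables. Its coefficients and the entries of $l,u$ are integers written in binary. We write $\mathcal X=[l,u]$ and $\mathcal Z=\{x: x_i\in\mathbb Z,\ i\in I_z\}$. The subscript $c$ selects the continuous coordinates. A *move* changes one integer variable by $\pm1$ and stays in $\mathcal X$.

**Definition 2.1** (*Stationary point*) A point $x^\star\in\mathcal X\cap\mathcal Z$ is stationary iff no move from $x^\star$ strictly decreases $f$, and

$$\nabla_c f(x^\star)^T(x-x^\star)_c\ge0\qquad\forall\,x\in\mathcal X.$$

When all variables are integer, we call it a *local minimum*.

This is Definition 2.3 of [1] in the absence of general constraints.

**Definition 2.2** $\mathrm{LOC}(n,d)$ is the problem of finding a local minimum of (1) when all $n$ variables are integer and $\deg f\le d$.

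A local search problem belongs to PLS [4] if an initial solution, the cost of a solution, and a better neighbor (when one exists) are computable in polynomial time. Clearly $\mathrm{LOC}(n,d)$ belongs to PLS. A reduction consists of two polynomial-time maps. The first builds an instance of the target problem, and the second turns *any* solution of that instance into a solution of the original one.

We reduce from the following problem. A cut is *locally maximal* if moving one vertex to the other side never increases its weight.

**Proposition 2.1** ([6]) *Finding a locally maximal cut in a graph with positive integer edge weights and maximum degree at most five is PLS-complete.*

Throughout, $a\bmod b$ denotes the remainder in $\{0,\dots,b-1\}$.

## 3 A Reduction to Quartic Polynomials

We first turn local search for cuts into a recurrence on a single integer. We then build a quartic whose local minima all reveal fixed points of that recurrence.

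### 3.1 An Integer Recurrence

Let $G$ be a graph as in Proposition 2.1, with vertices $1,\dots,\nu$. We may assume that no vertex is isolated. Let $N[v]$ consist of $v$ and its neighbors.

A *pattern* at $v$ is a vector $s\in\{0,1\}^{N[v]}$. Let $c_v(s)$ be the weight of the edges at $v$ that $s$ cuts. The pattern is *stable* if $c_v(s)$ is at least half of the total weight at $v$. The zero pattern is not stable. A cut $\sigma\in\{0,1\}^\nu$ is locally maximal iff its pattern at every vertex is stable.

A *configuration* is a pair $(\sigma,h)$, with $0\le h\le\nu$, such that the patterns of $\sigma$ at the vertices $1,\dots,h$ are stable. Its *successor* is:

- $(\sigma,h)$ itself, if $h=\nu$;
- $(\sigma,h+1)$, if $h<\nu$ and the pattern at $h+1$ is stable;
- $(\sigma',0)$ otherwise, where $\sigma'$ is obtained by flipping vertex $h+1$.

The successor is again a configuration.

The *code* of $(\sigma,h)$ is a vector $y\in\{0,1\}^J$ with two kinds of entries. For each vertex $v$ and each nonzero pattern $s$ at $v$, the entry $y_{v,s}$ equals one iff $\sigma$ has pattern $s$ at $v$. For $r=1,\dots,\nu$, the entry $e_r$ equals one iff $h=r$. Thus $y=0$ is the code of the configuration $(0,0)$. Put $R=2^{26}(\nu+1)$.

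**Lemma 3.1** *One can compute in polynomial time a family $\mathcal L$ of integer linear forms, integer linear forms $\kappa_0,\dots,\kappa_\nu$, vectors $\delta_0,\dots,\delta_{R-1}\in\mathbb Z^J$ and $w\in\mathbb Z_{\ge0}^J$ with the following properties.*

(i) *A vector $y\in\{0,1\}^J$ is a code iff $\ell(y)\in\{0,1\}$ for all $\ell\in\mathcal L$. Moreover, $|\ell(y)|\le R-2$ for all $\ell\in\mathcal L$ and all binary $y$.*

(ii) *If $y$ is the code of $(\sigma,h)$ and $j=\kappa_h(y)$, then $0\le j<R$, and $y+\delta_j$ is the code of the successor.*

(iii) *In (ii), $w^T\delta_j\ge1$ if $h<\nu$, and $\delta_j=0$ if $h=\nu$.*

*Proof* Define $\sigma_u(y)=\sum_{s:\,s_u=1}y_{u,s}$. Let $\mathcal L$ consist of the forms

$$\sum_s y_{v,s},\qquad \sum_r e_r,\qquad 2\Big(\sum_{s:\,s_u=1}y_{v,s}-\sigma_u(y)\Big),\qquad \sum_{s\text{ stable}}y_{v,s}-\sum_{r\ge v}e_r,$$

for all $v$ and all $u\in N[v]$. Suppose that they all take values in $\{0,1\}$.

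The first two types select one pattern at each vertex and one value of $h$, with zero selected when all the relevant entries vanish. Forms of the third type are even, so they vanish. Hence every selected pattern is a restriction of the cut $(\sigma_u(y))_u$. The fourth type says that the pattern at $v$ is stable whenever $v\le h$. So $y$ is a code. The converse is immediate. There are at most 63 nonzero patterns at a vertex, which gives the bound in (i).

For $h<\nu$, list the vertices at distance at most two from $h+1$ as $u_0,u_1,\dots$. There are at most 26 of them. Put

$$\kappa_h(y)=\sum_r re_r+(\nu+1)\sum_k2^k\sigma_{u_k}(y),\qquad \kappa_\nu(y)=\sum_r re_r .$$

On the code of $(\sigma,h)$, the number $j=\kappa_h(y)$ lies in $[0,R)$. It determines $h=j\bmod(\nu+1)$ and, if $h<\nu$, all patterns at the vertices of $N[h+1]$. These data determine the difference between the code of the successor and $y$. Call this difference $\delta_j$, and set $\delta_j=0$ for numbers $j$ that are not of this form. This proves (ii).

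Finally, give $y_{v,s}$ the weight $(\nu+1)c_v(s)$ and $e_r$ the weight $r$. On a code, $w^Ty=2(\nu+1)\,\mathrm{cut}(\sigma)+h$. Advancing $h$ adds one. Flipping a vertex with an unstable pattern adds at least $2(\nu+1)-h\ge1$. This proves (iii). □

**Proposition 3.1** *From $G$ one can compute in polynomial time positive integers $H,K,M,B,\pi$ and integers $T\ge0$, $0\le\alpha<K$ with the following properties. Define*

$$\mathcal A=\{z\in\{0,\dots,H\}: K\mid z^2+\alpha z\},$$

$$j(z)=z\bmod\big(\pi+(z\bmod M)\big),\qquad S(z)=z+\Big(T\bmod\big(1+(j(z)+1)B\big)\Big).$$

*Then $0\in\mathcal A$, and $S(z)\in\mathcal A$ for all $z\in\mathcal A$. From any $z\in\mathcal A$ with $S(z)=z$, a locally maximal cut of $G$ can be computed in polynomial time.*

*Proof* Choose distinct primes larger than $R$: a prime $m_\ell$ for each $\ell\in\mathcal L$, primes $\pi_0<\dots<\pi_\nu<M$, and primes $p_1,\dots,p_J$. They can be taken of polynomial magnitude. Set $\pi=\pi_0$.

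Attach the form $\ell$ to $m_\ell$, the form $\kappa_h$ to $\pi_h$, and the form $\sum_r(\pi_r-\pi_0)e_r$ to $M$. Let $A$ be the product of the primes that have a form attached. Let $k$ be the least integer with $2^{k-1}\ge AJ(1+\sum_iw_i)$, and put

$$Q_i=p_i^k,\qquad Q=\prod_iQ_i,\qquad d_i=Ap_iQ/Q_i,\qquad \Lambda=\sum_id_i .$$

By the Chinese remainder theorem, there is an integer $\theta_i\in[\Lambda w_i,\Lambda w_i+d_i)$ such that:

- $\theta_i\equiv0\pmod{Q/Q_i}$ and $\theta_i\equiv1\pmod{p_i}$;
- modulo each prime factor of $A$, $\theta_i$ is congruent to the $i$-th coefficient of the form attached to that prime.

For binary $y$, the integer $\theta^Ty$ is congruent to $y_i\theta_i$ modulo $Q_i$. Modulo each prime factor of $A$, it is congruent to the value at $y$ of the attached form. Moreover,

$$\Lambda\,w^Ty\le\theta^Ty<\Lambda(w^Ty+1). \tag{2}$$

Set $H=\sum_i\theta_i$. Since $\Lambda\le AQJ\,2^{1-k}$, inequality (2) gives $H<Q$. Set $K=Q\prod_\ell m_\ell$, and define $\alpha\in[0,K)$ by

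$$\alpha\equiv-\theta_i\pmod{Q_i}\quad\forall\, i,\qquad \alpha\equiv-1\pmod{m_\ell}\quad\forall\,\ell .$$

We claim that $\mathcal A=\{\theta^Ty: y\text{ is a code}\}$. The congruences above show that every such number lies in $\mathcal A$.

Conversely, let $z\in\mathcal A$. Then $Q_i$ divides $z(z-\theta_i)$. Since $p_i\nmid\theta_i$, the prime $p_i$ divides only one of the two factors. Hence $z\equiv y_i\theta_i\pmod{Q_i}$ for a unique $y_i\in\{0,1\}$. It follows that $z\equiv\theta^Ty\pmod Q$. Both numbers lie in $[0,Q)$, so they are equal.

Next, the prime $m_\ell$ divides $z(z-1)$, so $\ell(y)$ is congruent to 0 or 1 modulo $m_\ell$. Since $|\ell(y)|\le R-2$, we get $\ell(y)\in\{0,1\}$, and $y$ is a code. This proves the claim. Note that $y$ can be read from $z$, because $y_i=0$ iff $p_i\mid z$.

Let $B=R!\,(H+1)$. The numbers $1+(j+1)B$, $0\le j<R$, are pairwise coprime. Indeed, a common prime factor of two of them does not divide $B$, so it divides a nonzero difference $j-j'$. It is then smaller than $R$ and divides $B$, a contradiction. Let $T$ be the least nonnegative integer such that

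$$T\equiv\theta^T\delta_j\pmod{1+(j+1)B},\qquad 0\le j<R .$$

Now let $z=\theta^Ty$, where $y$ is the code of $(\sigma,h)$. Then $\pi+(z\bmod M)=\pi_h$, and so $j(z)=\kappa_h(y)=:j$. By Lemma 3.1 and (2), we have $0\le\theta^T\delta_j\le H<B$, and $\theta^T\delta_j=0$ only if $h=\nu$. Therefore $S(z)=\theta^T(y+\delta_j)\in\mathcal A$. If $S(z)=z$, then $h=\nu$ and $\sigma$ is locally maximal.

Since $J$, $R$, $|\mathcal L|$ and $k$ are polynomial in the size of $G$, all these numbers have polynomial length and are computable in polynomial time. □

### 3.2 The Quartic Polynomial

Fix the data of Proposition 3.1 and put $\Gamma=T+H^2+H$. We use two *registers* $i=1,2$. Register $i$ consists of the five variables

$$t_i\in\{0,1\},\quad z_i\in\{0,\dots,H\},\quad b_i\in\{0,\dots,\Gamma\},\quad \xi_i\in[0,H],\quad \zeta_i\in[0,H^2].$$

It is *active* if $t_i=1$. Four further variables $q_1,q_2,q_3,j$ range over $\{0,\dots,\Gamma\}$. The variables $\xi_i,\zeta_i$ will be restricted to fine grids below.

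We use the abbreviations

$$a=t_1z_1+t_2z_2,\qquad \mu=\pi+a-Mq_1,\qquad s=a+T-\big(1+(j+1)B\big)q_3,$$

$$C_i=(\xi_i-z_i)^2+(\zeta_i+\alpha z_i-Kb_i)^2,\qquad D(q;u,v)=vq(q+1)-(2u+1)q .$$

Define nine polynomials, where sums run over $i=1,2$:

$$\begin{aligned}
E_0&=\textstyle\sum_i\big[(\zeta_i-\xi_i^2)^2+t_iC_i\big], & E_1&=-4a+t_1t_2(2z_1+2z_2+1),\\
E_2&=D(q_1;\,a,\,M), & E_3&=D(q_2;\,a,\,\mu),\\
E_4&=D(j;\,a-\mu q_2,\,1), & E_5&=D\big(q_3;\,T,\,1+(j+1)B\big),\\
E_6&=\textstyle\sum_iD(z_i;\,s,\,1), & E_7&=\textstyle\sum_iD(b_i;\,z_i^2+\alpha z_i,\,K),\\
E_8&=\textstyle\sum_i(\xi_i-z_i)^2 .
\end{aligned}$$

Since $a$, $\mu$ and $s$ have degree two, every $E_k$ has degree at most four.

The term $E_0$ certifies that an active register holds an element of $\mathcal A$. The term $E_1$ rewards a large value in the active register. The terms $E_2,\dots,E_5$ compute the successor of that value, and $E_6,E_7,E_8$ load it into an inactive register. The variables $\xi_i,\zeta_i$ keep the degree at four: they allow us to multiply $t_i$ by a quadratic, instead of by $(z_i^2+\alpha z_i-Kb_i)^2$.

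Let $\Omega\ge1$ be an integer with $\sum_{k=1}^8|E_k|\le\Omega$ on the whole real box. Such a bound of polynomial length is obtained from the absolute values of the coefficients and the upper bounds of the variables. Put

$$\varepsilon=\frac1{4H+8},\qquad W=\frac{2\Omega}{\varepsilon^2},\qquad L=18\,W^9H^3,\qquad \eta=\frac1L,$$

$$F=\sum_{k=0}^8W^{8-k}E_k .$$

Finally, substitute $\xi_i=\eta\,\xi_i'$ and $\zeta_i=\eta^2\zeta_i'$, with integer variables $\xi_i'\in[0,HL]$ and $\zeta_i'\in[0,H^2L^2]$. Then $f=L^4F$ is a quartic with integer coefficients in 14 bounded integer variables. It is computable from $G$ in polynomial time.

We continue to work with $F$, $\xi_i$ and $\zeta_i$. A move changes $\xi_i$ by $\pm\eta$, or $\zeta_i$ by $\pm\eta^2$, or another variable by $\pm1$. Note that $z_i$ lies on the grid of $\xi_i$, and $\xi_i^2$ lies on the grid of $\zeta_i$.

### 3.3 Preliminary Results

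**Lemma 3.2**

(i) *For $0\le r\le7$, a move changes $\sum_{k>r}W^{8-k}E_k$ by at most $2\Omega W^{7-r}\le\frac12W^{8-r}$. Hence a move decreases $F$ if it increases none of $E_0,\dots,E_{r-1}$ and decreases $E_r$ by at least one.*

(ii) *Let $u\ge0$, $v\ge1$ and $q\neq\lfloor u/v\rfloor$ be integers. A unit step of $q$ toward $\lfloor u/v\rfloor$ decreases $D(q;u,v)$ by at least one.*

*Proof* Point (i) follows from the definition of $\Omega$ and from $W\ge4\Omega$. For (ii), note that

$$D(q+1;u,v)-D(q;u,v)=2v(q+1)-(2u+1).$$

This is at most $-1$ if $q<\lfloor u/v\rfloor$, and at least $1$ otherwise. □

**Lemma 3.3** *At a local minimum of $F$, at most one register is active, and $a\in\mathcal A$.*

*Proof* Suppose that both registers are active, so that $E_1=-2(z_1+z_2)+1$. Deactivate a register that holds the smaller value. This does not increase $E_0$, and it changes $E_1$ to $-4\max\{z_1,z_2\}\le-2(z_1+z_2)$. By Lemma 3.2(i), $F$ decreases, a contradiction.

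If no register is active, then $a=0\in\mathcal A$. Suppose now that register $i$ is active, so that $a=z_i$. Deactivating it lowers $E_0$ by $C_i$. Hence $W^8C_i\le2\Omega W^7$, that is, $C_i\le\varepsilon^2$. In particular,

$$|\xi_i-z_i|\le\varepsilon,\qquad|\zeta_i+\alpha z_i-Kb_i|\le\varepsilon. \tag{3}$$

The variable $\zeta_i$ occurs only in $E_0$. If $\zeta_i\ne\xi_i^2$, move it toward $\xi_i^2$. This lowers $(\zeta_i-\xi_i^2)^2$ by at least $\eta^2|\zeta_i-\xi_i^2|$. By (3), it raises $C_i$ by at most $2\varepsilon\eta^2+\eta^4$. Local minimality therefore gives

$$|\zeta_i-\xi_i^2|\le2\varepsilon+\eta^2. \tag{4}$$

Combining (3) and (4), we obtain

$$|z_i^2+\alpha z_i-Kb_i|\le|z_i^2-\xi_i^2|+|\xi_i^2-\zeta_i|+\varepsilon\le(2H+3)\varepsilon+\eta^2<1 .$$

The left-hand side is an integer, so it vanishes. Thus $z_i\in\mathcal A$. □

**Lemma 3.4** *At a local minimum of $F$, every inactive register $i$ satisfies $z_i=S(a)$ and $C_i\le1/(4W)$.*

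*Proof* The variables $q_1,q_2,j,q_3$ first occur in $E_2,E_3,E_4,E_5$, respectively. We apply both parts of Lemma 3.2 to them, in this order. Since $a\in\mathcal A$, each target value lies in $[0,\Gamma]$, so the moves toward it are feasible. We obtain:

1. $q_1=\lfloor a/M\rfloor$, and hence $\mu=\pi+(a\bmod M)\ge1$;
2. $q_2=\lfloor a/\mu\rfloor$;
3. $j=a-\mu q_2=j(a)$;
4. $q_3=\lfloor T/(1+(j+1)B)\rfloor$, and hence $s=S(a)\in\mathcal A$.

Let $t_i=0$. Then $E_0,\dots,E_5$ and $s$ do not depend on $z_i$, and only the $i$-th summand of $E_6$ does. Lemma 3.2 gives $z_i=s$.

Likewise, $E_0,\dots,E_6$ do not depend on $b_i$. Hence $b_i=\lfloor(z_i^2+\alpha z_i)/K\rfloor$, a value that lies in $[0,\Gamma]$. Since $z_i\in\mathcal A$, we have $Kb_i=z_i^2+\alpha z_i$.

The variable $\zeta_i$ now affects only $(\zeta_i-\xi_i^2)^2$, so $\zeta_i=\xi_i^2$. If $\xi_i\ne z_i$, move $\xi_i$ toward $z_i$. This raises $E_0$ by at most $(2H\eta)^2$, lowers $E_8$ by at least $\eta|\xi_i-z_i|$, and changes no other term. Hence $|\xi_i-z_i|\le4W^8H^2\eta$. It follows that

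$$C_i=(\xi_i-z_i)^2+(\xi_i^2-z_i^2)^2\le5H^2\cdot16W^{16}H^4\eta^2=\frac{80}{324\,W^2}\le\frac1{4W}. \qquad\square$$

### 3.4 Main Hardness Results

**Proposition 3.2** *At every local minimum of $F$, we have $a\in\mathcal A$ and $S(a)=a$.*

*Proof* By Lemma 3.3, $a\in\mathcal A$, $E_1=-4a$, and some register $i$ is inactive. By Lemma 3.4, it holds $z_i=S(a)$. By definition, $S(a)\ge a$. Suppose that $S(a)\ge a+1$, and activate register $i$.

If the other register is inactive, $E_1$ changes from $0$ to $-4S(a)\le-4$. If it is active, $E_1$ changes from $-4a$ to $-2(a+S(a))+1\le-4a-1$. In both cases $E_1$ drops by at least one. The term $E_0$ rises by $C_i\le1/(4W)$. By Lemma 3.2(i), the change in $F$ is at most

$$\tfrac14W^7-W^7+\tfrac12W^7<0 .$$

This contradicts local minimality. □

**Theorem 3.1**

(i) *$\mathrm{LOC}(14,4)$ is PLS-complete.*

(ii) *$\mathrm{LOC}(9,5)$ is PLS-complete.*

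(iii) *Computing the integer part of a stationary point of (1) is PLS-hard for quartics in 10 integer and 4 continuous variables.*

*Proof* *Point (i).* The quartic and its box are computed from $G$ in polynomial time. By Propositions 3.2 and 3.1, every local minimum yields a locally maximal cut in polynomial time. Proposition 2.1 completes the proof.

*Point (ii).* Delete the variables $\xi_i,\zeta_i,j$, and substitute $a-\mu q_2$ for $j$. Set

$$C_i=(z_i^2+\alpha z_i-Kb_i)^2,\qquad E_0=\textstyle\sum_it_iC_i,\qquad E_4=E_8=0,$$

and recompute $\Omega$ and $W$. Nine variables remain. The expression for $j$ has degree three and $s$ has degree four, so $F$ has degree at most five.

In Lemma 3.3, the bound $C_i\le\varepsilon^2<1$ now gives $C_i=0$ directly. In Lemma 3.4, step 3 holds by definition, and $Kb_i=z_i^2+\alpha z_i$ gives $C_i=0$. The proof of Proposition 3.2 is unchanged.

*Point (iii).* Use $F$ with $\xi_i,\zeta_i$ continuous. Only the arguments that move these variables need to change.

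For an active register, (3) still holds. Stationarity in $\zeta_i$, in the direction of $\xi_i^2$, gives $|\zeta_i-\xi_i^2|\le|\zeta_i+\alpha z_i-Kb_i|\le\varepsilon$. This implies (4).

For an inactive register, stationarity in $\zeta_i$ gives $\zeta_i=\xi_i^2$. Then $\partial F/\partial\xi_i=2(\xi_i-z_i)$, so $\xi_i=z_i$ and $C_i=0$. Hence Proposition 3.2 holds at every stationary point, and $a$ depends only on the integer variables. □

The hardness passes to every optimality notion that implies Definition 2.1. This includes the extended stationary points of [1], and local minima for any neighborhood that contains the unit moves.

## 4 Problems Solvable in Polynomial Time

We first treat two variables, using the separator idea of [13].

**Proposition 4.1** *For every fixed $d$, $\mathrm{LOC}(2,d)$ is solvable in polynomial time.*

*Proof* For integer $x_1$, let $\varphi(x_1)$ be the minimum of $f(x_1,\cdot)$ over the integers of $[l_2,u_2]$. It is computed in polynomial time by testing the bounds and the integers next to the real roots of the derivative.

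Start from $[r,r']=[l_1,u_1]$. While $r<r'$, let $m=\lfloor(r+r')/2\rfloor$. Set $r'=m$ if $\varphi(m)\le\varphi(m+1)$, and $r=m+1$ otherwise. This bisection ends at a local minimum $x_1$ of $\varphi$. Together with a minimizing $x_2$, it gives a local minimum of $f$. □

For cubics, we need an approximate test for negative curvature on lattice vectors.

**Lemma 4.1** *Fix $n$ and put $\rho=2^n$. Let $Q$ and $N$ be rational quadratic forms on $\mathbb R^{n'}$, $n'\le n$, with $N$ positive definite. In polynomial time one can either find an integer $v$ with $Q(v)<0$ and $N(v)\le(33\rho)^2$, or certify that $Q(v)\ge0$ for all integer $v$ with $N(v)\le1$.*

*Proof* Call an integer vector $v$ *bad* if $N(v)\le1$ and $Q(v)<0$. We maintain a lattice $\Lambda\subseteq\mathbb Z^{n'}$ that contains all bad vectors, starting from $\mathbb Z^{n'}$. All forms are restricted to the span of $\Lambda$. If $Q$ is positive semidefinite there, no bad vector exists and we stop.

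Otherwise, compute a power of two $\lambda>0$ such that $Q+\lambda N$ is positive semidefinite and $Q+\frac\lambda2N$ is not. Its exponent is polynomially bounded, by standard bounds on nonzero roots of the characteristic polynomial. Gaussian elimination and scaling give a rational vector $u$ with

$$Q(u)\le-\tfrac\lambda2N(u),\qquad 1\le N(u)\le4 .$$

Put $E=Q/\lambda+2N$. Then $N\preceq E$ and $-E\preceq Q/\lambda\preceq E$. Also $E(u)\le8$, and every bad vector has $E(v)<2$.

Compute an LLL-reduced basis $b_1,\dots,b_k$ of $\Lambda$ for the form $E$ [14]. Its Gram–Schmidt vectors satisfy $E(b_i^*)\le2E(b_{i+1}^*)$. If $E(b_k^*)\ge2$, all bad vectors lie in the lattice generated by $b_1,\dots,b_{k-1}$, and we repeat with that lattice. This happens at most $n$ times.

If $E(b_k^*)<2$, then $E(b_i^*)<2^{k-i+1}$ for all $i$. Rounding $16\rho u$ successively along $b_k^*,\dots,b_1^*$ gives $v=16\rho u+w\in\Lambda$ with $E(w)\le\frac14\sum_iE(b_i^*)\le\rho^2$. Hence

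$$Q(v)/\lambda\le-128\rho^2+32\sqrt8\,\rho^2+\rho^2<0,\qquad \sqrt{N(v)}\le32\rho+\rho .\qquad\square$$

**Proposition 4.2** *Fix $n$. If all variables are integer and $\deg f\le3$, a global minimizer of (1) can be computed in polynomial time.*

*Proof* Let $C=33n2^n$. Partition the integers of each $[l_i,u_i]$ into intervals $[r,r']$ with

$$C(r'-r)\le\min\{r-l_i,\ u_i-r'\}.$$

Use single points near the two ends, and geometrically growing intervals toward the middle. Then $O(C\log(u_i-l_i+2))$ intervals suffice. Their products are polynomially many *cells*.

Fix a cell with side lengths $d_i$. On vectors supported on the coordinates with $d_i>0$, put $N(v)=\frac1n\sum_i(v_i/d_i)^2$. The difference of two points of the cell has $N\le1$. If $N(v)\le(33\rho)^2$, then $|v_i|\le Cd_i$, so $x\pm v\in\mathcal X$ for every $x$ in the cell.

For an integer point $x$ of the cell, apply Lemma 4.1 to $Q(v)=v^T\nabla^2f(x)v$. Define an inequality $\mathrm{Cut}(x)$ in the unknown $y$ as follows.

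(a) If the lemma returns a vector $v$, take $v^T\nabla^2f(y)v\ge0$.

(b) Otherwise, take $\nabla f(x)^T(y-x)\le-1$.

Since $f$ is cubic, both inequalities are linear in $y$. They have integer coefficients and are violated by $y=x$.

Suppose that the cell contains a global minimizer $x^\star$. For every integer $v$ with $N(v)\le(33\rho)^2$,

$$v^T\nabla^2f(x^\star)v=f(x^\star+v)+f(x^\star-v)-2f(x^\star)\ge0. \tag{5}$$

So $x^\star$ satisfies the inequality in case (a). In case (b), take $v=x^\star-x$. Taylor's formula for a cubic reads

$$f(x^\star)-f(x)=\nabla f(x)^Tv+\tfrac13v^T\nabla^2f(x)v+\tfrac16v^T\nabla^2f(x^\star)v .$$

The last two terms are nonnegative, by the certificate of Lemma 4.1 and by (5). The number $\nabla f(x)^Tv$ is an integer. Therefore, if $x^\star$ violates $\mathrm{Cut}(x)$, then $f(x)\le f(x^\star)$.

Apply Proposition A.1 in the Appendix to every cell. In the cell of $x^\star$, some listed point $x$ has a cut that $x^\star$ violates. That point is a global minimizer, so it suffices to return the best listed point. □

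Collecting these results gives the following classification. Hardness passes to larger $n$ by adding variables that do not occur in $f$.

**Theorem 4.1** *Let $n$ and $d$ be fixed.*

(i) *$\mathrm{LOC}(n,d)$ is solvable in polynomial time if $d\le3$ or $n\le2$.*

(ii) *$\mathrm{LOC}(n,d)$ is PLS-complete if $d\ge4$ and $n\ge14$, or if $d\ge5$ and $n\ge9$.*

## 5 Conclusions

We have shown that the basic optimality condition of mixed-integer derivative-free methods is PLS-hard to attain, even for bound-constrained quartics in 14 variables. For pure integer problems in any fixed dimension $n\ge14$, Theorem 4.1 settles the complexity for every degree. Unless all of PLS is solvable in polynomial time, no method can reach the stationary points of [1] in polynomial time on all such instances, even if it knows the objective exactly.

The hard instances have exponentially large coefficients and bounds. Large bounds are unavoidable, since a box of fixed dimension with polynomial side lengths can be enumerated. The smallest hard dimension remains open. Our results do not cover $3\le n\le13$ for degree four, or $3\le n\le8$ for higher degrees.

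## Appendix: Technical Result

We need a cutting-plane scheme that queries only integer points. The argument follows Lenstra [8] and Oertel, Wagner and Weismantel [15]. It uses three known facts.

- In fixed dimension, the vertices of the convex hull of the integer points of a rational polytope can be listed in polynomial time [16].
- In fixed dimension $k$, given a full-dimensional rational simplex without integer points, one can compute in polynomial time a nonzero integer vector along which its width is at most a constant $c_k$ [8].
- Every halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [17].

**Proposition A.1** *Fix $n$, and let $Y\subset\mathbb R^n$ be a box with integer vertices. Suppose that a polynomial-time procedure assigns to each integer $x\in Y$ an integer linear inequality $\mathrm{Cut}(x)$ that $x$ violates. Then one can list in polynomial time integer points of $Y$ such that every integer point of $Y$ violates the cut of some listed point.*

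*Proof* Call an integer point of $Y$ *surviving* if it satisfies all cuts generated so far. We describe a recursive procedure that removes all surviving points from a rational affine subspace $V$. We start it with $V=\mathbb R^n$.

Compute the vertices of the convex hull $P$ of the surviving points in $V$. If $P$ is empty, return. If $P$ is a single point, list it, add its cut, and return. If $\dim P<\dim V$, call the procedure on the affine hull of $P$ and return.

Otherwise, let $k=\dim P=\dim V$. Let $\Delta$ be a simplex of largest volume spanned by vertices of $P$, and let $g$ be its centroid. By maximality, all barycentric coordinates of points of $P$ lie in $[-1,1]$. Hence $P\subseteq g+(k+2)(\Delta-g)$. Put $\Delta'=g+\frac12(\Delta-g)$, and test whether $\Delta'$ contains an integer point.

If it contains one, say $x$, list $x$, add its cut, and repeat. The simplex $x+\frac12(\Delta-g)$ lies in $P$ and has centroid $x$. So the cut removes at least a fraction $(2k+4)^{-k}/e$ of the $k$-dimensional volume of $P$. A $k$-dimensional polytope with integer vertices has volume at least $1/k!$. Hence this case occurs only polynomially many times in one call.

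If $\Delta'$ contains no integer point, apply the second fact in a basis of the affine lattice $V\cap\mathbb Z^n$. It gives a lattice direction in which $P$ has width at most $(2k+4)c_k$. The surviving points of $V$ then lie on a bounded number of hyperplanes of $V$. Call the procedure on each of them and return.

The recursion has depth at most $n$ and bounded branching. Every cut is computed from an integer point of $Y$, and every subspace from a bounded number of such points. Thus all numbers have polynomial length. □
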